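# Finite convergence and undecidability for cutting planes from an optimal simplex tableau

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux, Weismantel and Wolsey showed that one cut from two rows of a simplex tableau solves an instance on which split cuts never terminate. We determine how far this success extends. Consider rational programs with $p\ge1$ integer variables, $q\ge1$ continuous variables, a bounded relaxation and a nonzero objective. In each round, add all facets of the mixed integer hull of the cone of an optimal basis. This algorithm terminates on all such programs if and only if $q=1$ and $p\le2$. For $p=q=2$, it runs forever on an instance that three rounds of one-row cuts solve. With one binary variable and a sufficiently large fixed number of continuous variables, its termination is undecidable. This remains so under the promise that it either terminates or never closes a prescribed fraction of the integrality gap.

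## 1 Introduction

This paper studies the cutting plane algorithm that takes all the strongest cuts from each optimal simplex tableau. We write programs in inequality form,

$$\text{(MIP)}\qquad \max\ c^Tw\ \text{ subject to }\ Aw\le b,\quad w=(x,y)\in\mathbb Z^p\times\mathbb R^q.$$

The data are rational, $p,q\ge1$, $c\ne0$, and the linear programming (LP) relaxation has a bounded feasible set.

A *basis* is a set of $p+q$ constraints with linearly independent normals. These constraints define a translated cone $C$. The basis is *optimal* if the apex of $C$ satisfies all constraints and maximizes $c^Tw$ over $C$. In terms of the slacks $s_j\ge0$ of the basis, the tableau rows of the integer variables are

$$x=f+\sum_{j=1}^{p+q}s_jr^j.$$

Every cut that follows from the tableau, the signs of the slacks and the integrality of $x$ is valid for

$$C_I:=\operatorname{conv}\big(C\cap(\mathbb Z^p\times\mathbb R^q)\big).$$

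For $p=2$, this is the two-row polyhedron whose facets were classified by Andersen, Louveaux, Weismantel and Wolsey [1].

The algorithm stops if the current system is infeasible. Otherwise it chooses an optimal basis, and stops if $f\in\mathbb Z^p$. If it has not stopped, it adds all facets of $C_I$ to the system, which completes one *round*. A *run* is an execution with any choice of optimal bases.

**Example 1:** Cook, Kannan and Schrijver [5] proved that no finite number of rounds of split cuts solves

$$\max\{t:\ 0\le t\le x_1,\ t\le x_2,\ x_1+x_2+t\le2,\ x\in\mathbb Z^2\}.$$

As observed in [1], the first optimal tableau already gives the two-row facet $t\le0$. ■

In [1], the failure of the classical cuts is traced to their origin in a single row. One may therefore hope that two-row facets solve every program with at most two integer variables. The next instance shows that they do not.

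**Example 2:** Maximize $y_1+y_2$ over $x\in\{0,1\}$ and $y\in\mathbb R^2_+$ subject to

$$x+2y_1\le1,\qquad x+4y_2\le1,\qquad 2y_1-y_2\le x,\qquad 2y_2-y_1\le x.$$

We will see that every round has one optimal basis and one new facet. The cuts are $x+8y_1\le1$, $x+16y_2\le1$, $x+32y_1\le1$, and so on without end. ■

Our main results are the following.

- *The dimensions of Example 1 are the exact limit.* If $q=1$ and $p\le2$, every run on every program is finite. For every other pair $(p,q)$, there is a program on which every run is infinite.
- *Two rows can be worse than one.* For $p=q=2$, there is a program that three rounds of Gomory cuts solve, although every run with the two-row facets is infinite.
- *Termination is undecidable*, already for one binary variable and a fixed number of continuous variables. In the infinite runs of our construction, the LP values do not even converge to the optimal value.

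For $p=1$, a round adds exactly Gomory's mixed integer cut, so the last result also applies to that classical method.

Gomory [8] proved finite convergence of a lexicographic version of his method when the objective value is required to be an integer. See [14] for recent finite variants of his methods. Other convergence results use more than the optimal tableau. The algorithm of Balas, Ceria and Cornuéjols [3] for mixed 0/1 programs returns to earlier relaxations. Del Pia and Weismantel [6] obtain finite convergence by applying lattice-free disjunctions to the whole relaxation. Owen and Mehrotra [12] obtain convergence in the limit by separating all nearly optimal vertices, having observed that disjunctive cuts at the optimal vertex alone can fail. For a single two-row cone, Dey and Louveaux [7] determined which facets have finite split rank. We are not aware of an earlier classification by $(p,q)$, or of an undecidability result, for cuts from optimal tableaux.

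Our negative results for $q\ge2$ depend on the use of facets and of optimal bases. They do not rule out algorithms that use other bases or deliberately weaker cuts.

Section 2 collects elementary facts about runs. Section 3 proves finite convergence for $q=1$ and $p\le2$. Section 4 treats the other pairs and compares one row with two. Section 5 proves undecidability.

## 2 Basic structure of a run

The cone $C$ of a basis contains arbitrarily large balls. By Meyer's theorem [10], $C_I$ is therefore a full-dimensional rational polyhedron with the same recession cone as $C$. We call a facet of $C_I$ *new* if it is not given by a constraint of the basis.

For a row $x_i=f_i+\sum_jr^j_is_j$ with $0<f_i<1$, the *Gomory cut*, with all slacks treated as continuous, is

$$\sum_j\max\Big\{\frac{r^j_i}{1-f_i},\ \frac{-r^j_i}{f_i}\Big\}\,s_j\ \ge\ 1.\tag{1}$$

**Lemma 1**

*(i) If $p=1$, then (1) is the only new facet of $C_I$.*

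*(ii) If $r^k_i$ is the only negative coefficient of the row, then (1) is equivalent to*

$$s_k\ \ge\ \frac{f_i}{|r^k_i|}\,(1-x_i).$$

**Proof:** (i) Inequality (1) holds on $C$ when $x\le0$ and when $x\ge1$, and it cuts off the apex. Every vertex of the polyhedron given by (1) and $s\ge0$ lies on a coordinate axis of $s$ and has $x\in\{0,1\}$. This polyhedron has the recession cone of $C$, so it equals $C_I$.

(ii) Substitute $\sum_{j\ne k}r^j_is_j=x_i-f_i+|r^k_i|s_k$ into (1). ■

Two observations let us disregard parts of a program.

**Observation 1** *Adding constraints that hold strictly at all optimal solutions of an LP changes neither its optimal solutions nor its optimal bases.*

**Observation 2** *Add a new integer or continuous variable $\xi$, with $-1\le\xi\le0$ and objective coefficient $1$. The runs on the new program correspond to the runs on the old one and add the same cuts.*

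Indeed, the new optimal bases are the old ones together with $\xi\le0$, and their hulls are the products $C_I\times(-\infty,0]$.

## 3 A convergence proof for one continuous variable

In this section we write $t$ for the only continuous variable. We prove the following theorem, which needs no tie-breaking rule.

**Theorem 1** *If $q=1$ and $p\le2$, every run is finite.*

By Observation 2 we may assume $p=2$. Call an inequality *unit* if it does not involve $t$, or if it can be written as $\pm t\le\varphi(x)$ for an affine function $\varphi$ with integer coefficients. After rescaling $t$, all initial constraints are unit. The key fact is that two-row facets preserve this form.

**Lemma 2** *If the constraints of a basis are unit, then $C_I=\operatorname{conv}(C\cap\mathbb Z^3)$, and all facets of $C_I$ are unit.*

**Proof:** For $x\in\mathbb Z^2$, the fiber $\{t:(x,t)\in C\}$ is an interval whose finite endpoints are integers. This proves the first claim.

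Consider a facet $t\le\varphi(x)$. The case of a lower bound on $t$ is symmetric. The facet contains three integer points whose projections to the $x$-plane span a triangle $\Delta$. Let $x\in\Delta\cap\mathbb Z^2$. By convexity $(x,\varphi(x))\in C$, and by validity $\varphi(x)$ is the upper endpoint of the fiber over $x$. Hence $\varphi(x)\in\mathbb Z$.

Every lattice triangle contains a lattice triangle of area $1/2$, whose vertices form an affine basis of $\mathbb Z^2$. Thus $\varphi$ has integer coefficients. ■

To deal with ties we need a fact about planar cones. It is closely related to the description of edges by Hilbert bases in [1, Section 5].

**Lemma 3** *Let $a,b\in\mathbb Z^2$ be linearly independent, and let $Q=\{\xi\in\mathbb R^2:a^T\xi\le a_0,\ b^T\xi\le b_0\}$. The primitive outer normal $g$ of any edge of $\operatorname{conv}(Q\cap\mathbb Z^2)$ lies in $\operatorname{conv}\{0,a,b\}$.*

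**Proof:** We have $g=\lambda a+\mu b$ with $\lambda,\mu\ge0$. If $\lambda\mu=0$, the claim holds because $g$ is primitive.

Otherwise take two integer points $\xi$ and $\xi+e$ on the edge, ordered so that $a^Te>0$. Choose $h\in\mathbb Z^2$ with $g^Th=1$. By adding a multiple of $e$ to $h$, we may assume $1\le a^Th\le a^Te$. The integer point $\xi+h$ violates the edge inequality, so it is not in $Q$. It satisfies the first constraint of $Q$, because $\xi+e$ does. It therefore violates the second, which gives $b^Th\ge1$. Now $1=g^Th\ge\lambda+\mu$. ■

**Proof of Theorem 1:** Scale $c$ to be integer, and suppose that a run is infinite. In round $k$, let $P^k$ be the relaxation, $\zeta_k$ its value, $C^k$ the chosen cone and $w^k$ its apex. No $w^k$ is integer.

By Lemma 2 and induction, $\eta_k:=\max\{c^Tw:w\in C^k_I\}$ is an integer. Also $\zeta_{k+1}\le\eta_k\le\zeta_k$. The values $\zeta_k$ are bounded, so there are $k_0$ and $\zeta$ with $\zeta_k=\eta_k=\zeta$ for all $k\ge k_0$.

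Let $H=\{w:c^Tw=\zeta\}$. For $k\ge k_0$, put

$$F_k=P^k\cap H,\qquad Q_k=C^k\cap H,\qquad R_k=C^k_I\cap H=\operatorname{conv}(Q_k\cap\mathbb Z^3).$$

Then $F_k\subseteq Q_k$ and $F_{k+1}=F_k\cap R_k\ne\emptyset$. The set $Q_k$ is a face of $C^k$ that contains an integer point, so it has dimension one or two.

Suppose $Q_k$ is a ray. Then $F_k$ is a segment starting at $w^k$, and the round moves this endpoint to the first integer point of the ray. That point is never cut off. A second round of this kind would make the other endpoint integer too, and the run would stop. After increasing $k_0$, we may thus assume that every $Q_k$ has dimension two.

Choose coordinates on $H$ that identify $H\cap\mathbb Z^3$ with $\mathbb Z^2$. Each constraint that is nonconstant on $H$ then has a primitive normal in $\mathbb Z^2$. Let $\rho$ bound the lengths of these normals for the constraints of $P^{k_0}$. We show by induction that the primitive edge normals of $Q_k$ and $R_k$ have length at most $\rho$.

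An edge of $Q_k$ is defined by a constraint that is tight at $w^k$ and nonconstant on $H$. If this is not a constraint of $P^{k_0}$, it is a facet of $C^j_I$ for some $k_0\le j<k$. It is then valid for $R_j$ and tight at the noninteger point $w^k\in R_j$, so it defines an edge of $R_j$. This gives the bound for $Q_k$, and Lemma 3 gives it for $R_k$.

Finally, $w^k$ violates an edge inequality $g^T\xi\le g_0$ of $R_k$, where $(g,g_0)$ is integer and $\|g\|\le\rho$. Since $F_{k+1}$ is nonempty and satisfies this inequality, its boundary line meets the bounded set $F_{k_0}$. There are finitely many such inequalities, and none can occur in two rounds. This is a contradiction. ■

If all constraints bound $t$ from above, a single violated facet per round is enough. Here we allow the relaxation to be unbounded.

**Corollary 1** *Let $p=2$, and let the constraints be $t\le\varphi_i(x)$ for affine functions $\varphi_i$ with integer coefficients. Let $\Gamma$ be the convex hull of their gradients. The number of distinct facets obtainable from arbitrary bases, in any number of rounds, is at most*

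$$|\Gamma\cap\mathbb Z^2|\cdot\big(1+\max_i\varphi_i(0)-\min_i\varphi_i(0)\big).$$

**Proof:** The normal of a facet of $C_I$ is a nonnegative combination of the normals of the basis. Hence the facet reads $t\le\varphi(x)$, where $\varphi$ is a convex combination of the three functions of the basis minus a nonnegative constant. By induction, the gradient of $\varphi$ is in $\Gamma$ and $\varphi(0)\le\max_i\varphi_i(0)$. Validity at $x=0$ gives $\varphi(0)\ge\min_i\varphi_i(0)$. By Lemma 2, $\varphi$ has integer coefficients. ■

## 4 A characterization of the pairs $(p,q)$ with finite convergence

We now show that Theorem 1 extends to no other pair.

**Theorem 2** *If $p\ge3$ or $q\ge2$, there is a feasible program (MIP) on which every run is infinite.*

By Observation 2 it suffices to treat $(3,1)$ and $(1,2)$. For the first pair we adapt the argument of [5], in the spirit of [6], to the lattice-free parallelepiped listed in [2]. The map $\xi=(x_1,\ x_2,\ 2x_3+1-x_1-x_2)$ identifies $\mathbb Z^3$ with the integer vectors of odd coordinate sum.

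**Lemma 4** *The program*

$$\max\{t:\ t\ge0,\ \ t\pm\xi_i\le1\ \ (i=1,2,3),\ \ x\in\mathbb Z^3\}$$

*has value $0$. Its LP value stays positive after any finite sequence of cuts, each valid for $C_I$ for some basis of the current system.*

**Proof:** The value is $0$ because $\xi\ne0$ for integer $x$. We work in the coordinates $(\xi,t)$. The vertices and the six facet centers of the cube $D=[-1,1]^3\times\{0\}$ are feasible, so every relaxation contains $D$. We show by induction that it also contains $(0,\varepsilon)$ for some $\varepsilon>0$. Initially we may take $\varepsilon=1$.

Say that a constraint *blocks* a facet center if it is tight there and bounds $t$ from above. A constraint that blocks two centers is tight at their midpoint, which lies in the relative interior of $D$. It is then tight on all of $D$ and cuts off $(0,\varepsilon)$, which is impossible.

The four constraints of a basis therefore leave some center $(m,0)$ unblocked. Thus $(m,\delta)\in C_I$ for some $\delta>0$. Since $(-m,0)\in C_I$, we obtain $(0,\delta/2)\in C_I$. The next relaxation contains $(0,\min\{\varepsilon,\delta/2\})$. ■

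For the second pair, we show that Gomory cuts can carry out a greedy relaxation method of the kind introduced by Southwell [13]. The resulting geometric decay resembles the known infinite behavior of bound tightening [4].

**Definition 1** *A* rule *is a vector $a\in\mathbb Q^N$ with exactly one positive entry. Let $\mathcal A$ be a finite set of rules, and let $u\in\mathbb Q^N_+$ satisfy*

$$\alpha(u):=\max_{a\in\mathcal A}a^Tu>0.$$

*A* step *chooses a rule $a$ that attains this maximum. If $a_j$ is its positive entry, the step replaces $u_j$ by $u_j-\alpha(u)/a_j$.*

A step lowers one coordinate until $a^Tu=0$, and it keeps $u$ nonnegative. We write $\mathbf 1$ for the all-ones vector and $U=\mathbf 1^Tu$.

**Lemma 5** *Suppose $\alpha=\alpha(u)>0$, and $Ua_j<1+\alpha$ for all $a\in\mathcal A$ and all $j$. The relaxation of*

$$\max\{\mathbf 1^Ty:\ y\le(1-x)u,\ \ a^Ty\le x\ \ (a\in\mathcal A),\ \ x\in\mathbb Z\}\tag{2}$$

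*has the unique optimal solution $x=\alpha/(1+\alpha)$, $y=(1-x)u$. For every optimal basis, the new facet is $y_j\le(1-x)u'_j$, where $u'$ results from $u$ by a step that lowers $u_j$.*

**Proof:** The stated point is feasible. Its tight constraints are the $N$ bounds $y\le(1-x)u$ and the constraints of the rules with $a^Tu=\alpha$. Multipliers $\pi$ on the bounds and $\mu_a$ on these rules yield the objective exactly when

$$\pi=\mathbf 1-\sum_a\mu_aa\qquad\text{and}\qquad\sum_a\mu_a=\frac U{1+\alpha}.$$

By hypothesis, $\pi>0$ for every nonnegative choice of the $\mu_a$ with this sum. Hence the point is the unique optimum, and every optimal basis consists of the $N$ bounds and one maximizing rule $a$.

Let $s$ be the vector of slacks of the bounds, and let $s_0=x-a^Ty$. The tableau row is

$$(1+\alpha)x=\alpha+s_0-a^Ts.$$

Its only negative coefficient belongs to the slack $s_j$ with $a_j>0$. By Lemma 1 the new facet is $s_j\ge(\alpha/a_j)(1-x)$, which is the claimed bound. ■

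When $0<x<1$, a bound that has been superseded holds strictly. By Observation 1, we may therefore replace $u$ by $u'$ and apply the lemma again as long as its hypotheses hold.

**Example 2 (continued):** Apart from the constraints $0\le x\le1$ and $y\ge0$, which hold strictly at each optimum, this is (2) with the rules

$$\mathcal B=\{(2,-1),\ (-1,2)\}$$

and $u=(1/2,1/4)$. At $u=(2\lambda,\lambda)$ we have $\alpha=U=3\lambda$, so Lemma 5 applies for $0<\lambda<1/3$. The step leads to $(\lambda/2,\lambda)$. Thus each round halves $u$ and exchanges its coordinates, and $x=3/(2^{k+1}+3)$ in round $k$. ■

Lemma 4 and Example 2 prove Theorem 2. The same mechanism shows that a stronger cut can destroy finite convergence.

**Theorem 3** *There is a program with $p=q=2$ on which every run is infinite, but which is solved in three rounds if each round adds only the Gomory cuts (1) of the fractional rows.*

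**Proof:** Maximize $y_1+y_2+x_2$ over $x\in\mathbb Z^2$ and $y\in\mathbb R^2$ subject to

$$y_1\le7(1-x_1),\quad y_2\le1-x_1,\quad y_1-y_2\le6(x_1+x_2),\quad x_2\le\tfrac1{18},\tag{3}$$

$$2y_1-y_2\le15x_1,\quad 2y_2-y_1\le7x_1,\quad y_1\le11x_1,\tag{4}$$

together with $0\le x_1\le1$ and $x_2,y_1,y_2\ge-1$.

The constraints (3) are tight at $x=(17/36,1/18)$, $y=(133/36,19/36)$, and all others hold strictly there. The multipliers $1/3,\ 5/3,\ 2/3,\ 5$ show that (3) is the only optimal basis. Its rows are

$$x_1=\tfrac{17}{36}+\tfrac1{12}(-s_1+s_2+s_3)+\tfrac12s_4,\qquad x_2=\tfrac1{18}-s_4.$$

By Lemma 1(ii), the two Gomory cuts are $y_1\le\frac43(1-x_1)$ and $x_2\le0$.

We claim that the new facets of $C_I$ are

$$y_1\le1-x_1\qquad\text{and}\qquad x_2\le0.\tag{5}$$

The second inequality is clearly valid. The first follows from $y_1\le7(1-x_1)$ when $x_1\ge1$, and from $y_1\le y_2\le1-x_1$ when $x_1,x_2\le0$.

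Consider the polyhedron defined by (5) and the first three constraints of (3). At a vertex, at least four of these five constraints are tight. If both bounds on $y_1$ are tight, then $x_1=1$ and $x_2\in\{0,-1\}$. If only $y_1\le1-x_1$ is tight among the two, then $x=(0,0)$. The remaining choice gives $x_1=1/2$ and $y_1=7/2$, which violates (5). So all vertices have integer $x$, and the polyhedron equals $C_I$. Neither inequality of (5) is redundant, and the claim follows.

After the first round we thus have $x_2\le0$ and $y\le(1-x_1)u$. Here $u=(1,1)$ with the facets, and $u=(4/3,1)$ with the Gomory cuts. The constraints (4) correspond to the rules

$$a^1=\tfrac1{15}(2,-1),\qquad a^2=\tfrac17(-1,2),\qquad a^3=\tfrac1{11}(1,0).$$

Table 1 lists the steps. Positive multiples of $u$ behave in the same way.

| $u$ | $(a^1)^Tu$ | $(a^2)^Tu$ | $(a^3)^Tu$ | $(u_1-u_2)/6$ | next vector |
|---|---|---|---|---|---|
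| $(1,1)$ | 1/15 | **1/7** | 1/11 | 0 | $(1,1/2)$ |
| $(2,1)$ | **1/5** | 0 | 2/11 | 1/6 | $(1/2,1)$ |
| $(1,2)$ | 0 | **3/7** | 1/11 | −1/6 | $(1,1/2)$ |
| $(4/3,1)$ | 1/9 | 2/21 | **4/33** | 1/18 | $(0,1)$ |
| $(0,1)$ | −1/15 | **2/7** | 0 | −1/6 | $(0,0)$ |

*Table 1: The steps after the first round, with $\alpha(u)$ in bold*

All vectors reached have $U\le7/3$, and all entries of the rules are at most $2/7$. So Lemma 5 and Observation 2 apply while $u\ne0$, with $x_2=0$ at the optimum. Since $(u_1-u_2)/6<\alpha(u)$, the third constraint of (3) holds strictly there and may be disregarded.

From $(1,1)$, the vector $u$ alternates forever between positive multiples of $(2,1)$ and $(1,2)$. From $(4/3,1)$, it reaches $0$ in two more rounds. The optimal face is then given by $y=0$, $x_2=0$ and $0\le x_1\le1$, and both of its vertices have integer $x$. ■

The facet $y_1\le1-x_1$, which causes the infinite run, is not a split cut for $C$. Its polygon in the sense of [1] is the triangle with vertices $(-1/18,1/18)$, $(1,1/18)$ and $(1,-1)$. This triangle contains $(0,0)$, $(1,0)$ and $(1,-1)$, and it lies in none of the three split sets that contain these points.

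## 5 A simulation of counter machines

A *two-counter machine* has two nonnegative integer counters and finitely many labels. One label, different from the start label, means "halt". Every other label $\sigma$ carries one of two instructions for a specified counter:

- *increment:* add one to the counter and go to $\sigma^+$;
- *test:* if the counter is positive, subtract one and go to $\sigma^+$, and otherwise go to $\sigma^0$.

An input is a pair of initial counter values. By Minsky's theorem [11], there is such a machine $\mathcal M$ for which halting on a given input is undecidable. We fix $\mathcal M$.

**Theorem 4** *There is a constant $q_0$ with the following property. From an input of $\mathcal M$ and a positive integer $G$, one can compute a program (MIP) with one binary variable, $q_0$ continuous variables, LP value $1$ and optimal value $-G$, such that:*

*(i) if $\mathcal M$ halts on the input, every run is finite;*

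*(ii) otherwise every run is infinite, and all its LP values are positive.*

The proof has three parts. We first keep $x$ away from the integers (Lemma 6). We then express $\mathcal M$ by averages and minima (Lemma 7), and finally by rules (Lemma 8).

In Example 2, $x$ tends to $0$ together with $u$. To prevent this, we couple two systems that pull $x$ in opposite directions. Let $\mathcal A$ be a set of rules with entries at most $2$, let $\mathcal B$ be as in Example 2, and let $K>0$. For $u\in\mathbb Q^N_+$ and $v\in\mathbb Q^2_+$, consider

$$\begin{aligned}\max\quad&\mathbf 1^Ty+\mathbf 1^Tz\\ \text{s.t.}\quad&y\le(1-x)u,\qquad a^Ty\le K\,\mathbf 1^Tz\quad(a\in\mathcal A),\\&z\le xv,\qquad\qquad\ \ b^Tz\le K\,\mathbf 1^Ty\quad(b\in\mathcal B),\qquad x\in\mathbb Z.\end{aligned}\tag{6}$$

Put $V=\mathbf 1^Tv$, $\alpha=\alpha(u)$ and $\beta=\max_{b\in\mathcal B}b^Tv$.

**Lemma 6** *Suppose that $\alpha,\beta>0$ and*

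$$\alpha\beta<K^2UV,\qquad 2(U-V)<\alpha+KV,\qquad 2(V-U)<\beta+KU.\tag{7}$$

*Let $x^-=\alpha/(\alpha+KV)$ and $x^+=KU/(\beta+KU)$. All optimal solutions of the relaxation of (6) satisfy $y=(1-x)u$, $z=xv$ and $x^-\le x\le x^+$. For every optimal basis, one of the following holds:*

*(i) $U\ge V$, the apex has $x=x^-$, and the new facet performs a step on $u$;*

*(ii) $V\ge U$, the apex has $x=x^+$, and the new facet performs a step on $v$.*

**Proof:** The first condition in (7) says that $x^-<x^+$. A point with $y=(1-x)u$ and $z=xv$ is feasible exactly when $x^-\le x\le x^+$. Its objective value is $(1-x)U+xV$.

Suppose $U\ge V$. At the point with $x=x^-$, the tight constraints are all the bounds and the constraints of the rules $a\in\mathcal A$ with $a^Tu=\alpha$. Put multipliers $\pi,\pi'$ on the two groups of bounds and $\mu_a$ on these rules. They yield the objective exactly when

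$$\mu:=\sum_a\mu_a=\frac{U-V}{\alpha+KV},\qquad \pi=\mathbf 1-\sum_a\mu_aa,\qquad \pi'=(1+\mu K)\mathbf 1.$$

By (7) we have $0\le\mu<1/2$. Hence $\pi,\pi'>0$ for every nonnegative choice of the $\mu_a$ with this sum. So the point is optimal, and all bounds are tight at every optimum. The only other possible optimal vertex is at $x^+$, and it is optimal only if $U=V$.

Every optimal basis at $x^-$ consists of all the bounds and one maximizing rule $a$. With slacks $s$, $s'$ and $s_0$ for these constraints, its row is

$$(\alpha+KV)x=\alpha+s_0-a^Ts+K\,\mathbf 1^Ts'.$$

By Lemma 1 the new facet is $s_j\ge(\alpha/a_j)(1-x)$, where $a_j>0$. This is a step on $u$.

The case $V\ge U$ and the vertex at $x^+$ are treated by exchanging the two systems and replacing $x$ by $1-x$. ■

**Example 3:** Take $\mathcal A=\mathcal B$, $K=2$, $u=(8,4)$ and $v=(6,3)$. Then $\alpha=U$ and $\beta=V$ throughout, and each round halves the larger of $U$ and $V$. The ratio $U/V$ alternates between $4/3$ and $2/3$, so (7) always holds and $x$ alternates between $2/5$ and $4/7$.

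By Observation 1, we may add $y,z\ge0$ and $\frac13\le x\le\frac23$ without changing the run. The algorithm then never detects that the program is infeasible. ■

The simulation of machines by piecewise linear maps is a standard idea, see for instance [9]. Rules, however, can only form nonnegative combinations. We therefore store the configuration in small differences between nearly equal numbers. Below, minima of vectors are taken componentwise, and a matrix is *stochastic* if it is nonnegative with row sums one.

**Lemma 7** *There are rational stochastic $d\times d$ matrices $S^1,S^2$ with the following property. From an input of $\mathcal M$, one can compute a rational vector $W^0\in[1,2]^d$ such that the sequence*

$$W^{n+1}=\min\{S^1W^n,\ S^2W^n\}$$

*stays in $[1,2]^d$ and satisfies:*

*(i) if $\mathcal M$ does not halt, then $W^{n+1}_1<W^n_1$ for all $n$;*

*(ii) if $\mathcal M$ halts, there is a first $n$ at which this inequality fails, and there $W^{n+1}_1>W^n_1$.*

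**Proof:** We first encode the computation by integer vectors $X\in\mathbb Z^d$. The coordinates are:

- a first coordinate equal to $0$ and a second equal to $-3$;
- the counters $\kappa_1,\kappa_2$ and their negatives;
- a bit $L_\sigma$ for each nonhalting label $\sigma$;
- bits $T_\sigma$ and $D_\sigma$ for each test label $\sigma$;
- a halting coordinate $E$.

For a label $\tau$, define the linear form

$$\psi_\tau=\sum_{\substack{\sigma\text{ increment}\\ \sigma^+=\tau}}L_\sigma+\sum_{\substack{\sigma\text{ test}\\ \sigma^+=\tau}}D_\sigma+\sum_{\substack{\sigma\text{ test}\\ \sigma^0=\tau}}(T_\sigma-D_\sigma).$$

Let $i(\sigma)$ be the counter used at $\sigma$. The next vector is given by

$$L'_\tau=\psi_\tau,\qquad E'=4\psi_{\rm halt},\qquad T'_\sigma=L_\sigma,\qquad D'_\sigma=\min\{L_\sigma,\kappa_{i(\sigma)}\},$$

$$\kappa'_i=\kappa_i+\sum_{\substack{\sigma\text{ increment}\\ i(\sigma)=i}}L_\sigma-\sum_{\substack{\sigma\text{ test}\\ i(\sigma)=i}}D_\sigma.$$

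The negated counters become $-\kappa'_i$, and the first two coordinates are copied. Thus $X^{n+1}=\min\{M^1X^n,M^2X^n\}$ for two fixed integer matrices $M^1,M^2$.

In $X^0$, the counters hold the input, the bit $L_\sigma$ of the start label is $1$, and all other bits and $E$ are $0$. An increment is executed in one iteration. A test takes two: in between, $T_\sigma=1$, the bit $D_\sigma$ records whether the counter is positive, and all other bits are $0$. Hence $\mathbf 1^TX^n\in\{-2,-1\}$ before the machine halts, and $\mathbf 1^TX^n=1$ when it halts.

Now let $e_1$ be the first unit vector, and set

$$S^h=\tfrac1d\mathbf 1\mathbf 1^T+\delta M^h(I-\mathbf 1e_1^T)\qquad(h=1,2),$$

where the rational $\delta>0$ is small enough to make both matrices nonnegative. Their row sums are one. Let $\eta=1/(2\|X^0\|_\infty)$ and $W^0=\frac32\mathbf 1+\eta X^0$. Then $W^0\in[1,2]^d$, and averages and minima preserve this range.

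Since $X^n_1=0$, induction gives

$$W^n=W^n_1\,\mathbf 1+\eta\delta^nX^n\qquad\text{and}\qquad W^{n+1}_1-W^n_1=\frac{\eta\delta^n}{d}\,\mathbf 1^TX^n.$$

Both claims follow. ■

It remains to make the steps occur in the right order, and to turn an arbitrarily small increase of $W_1$ into termination.

**Lemma 8** *There is a fixed set $\mathcal A\subset\mathbb Q^N$ of rules, with entries at most $2$, that has the following properties. From an input of $\mathcal M$, one can compute a positive vector from which the steps produce a unique sequence of vectors, and:*

*(i) the sequence reaches $0$ if and only if $\mathcal M$ halts;*

*(ii) every nonzero $u$ in the sequence has $\alpha(u)\ge U/4$, and its successor is $0$ or has coordinate sum at least $U/11$;*

*(iii) every $y\in\mathbb R^N$ with $a^Ty\le0$ for all $a\in\mathcal A$ satisfies $y\le0$.*

**Proof:** Let $N=2d$ and $\theta=1/4$. Written as linear forms in $u$, the rules are

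$$u_i-\sum_{l=1}^d\theta^{\,d+i-l}S^h_{il}\,u_{d+l}\qquad(1\le i\le d,\ h=1,2),\tag{8}$$

$$u_{d+i}-\theta^du_i\qquad(1\le i\le d),\tag{9}$$

$$(1-\theta^N)u_1,\tag{10}$$

$$2(u_j-2\theta^{-N}u_1)\qquad(2\le j\le N).\tag{11}$$

Rules (10) and (11) give (iii).

Define numbers $\omega_k\in[1,2]$ by

$$\omega_{Nn+i}=\omega_{Nn+d+i}=W^n_i\qquad(n\ge0,\ 1\le i\le d).$$

For $k>N$, let *state $k$* be the vector with the $N$ entries $\theta^l\omega_l$, $k-N\le l<k$, where $\theta^l\omega_l$ is placed in the coordinate congruent to $l$ modulo $N$. We start in state $N+1$, which depends only on $W^0$.

Consider state $k$. Let $j$ be the coordinate congruent to $k$, and put $m=\theta^{k-N}$. Then $m\le u_j\le2m$, and all other coordinates are at most $m/2$. By the recursion for $W^n$, the largest value among the rules (8) and (9) that lower $u_j$ is

$$u_j-\theta^k\omega_k\ \ge\ m(1-2\theta^N)\ \ge\ 7m/8.\tag{12}$$

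A step with a rule of this value leads to state $k+1$. Any rule among (8)–(10) that lowers another coordinate has value at most $m/2$. The rules (11) have negative values, because $2\theta^{-N}u_1\ge2\theta^{k-1-N}=8m$.

The only remaining competitor is rule (10), in the case $j=1$. Then $k=Nn+1$ for some $n\ge1$, and the value of (10) minus the value in (12) is

$$\theta^k(\omega_k-\omega_{k-N})=\theta^k(W^n_1-W^{n-1}_1).$$

If $\mathcal M$ does not halt, Lemma 7 shows that the sequence passes through all the states and never reaches $0$. If $\mathcal M$ halts, the sequence follows the states until (10) becomes the unique maximizer, and that step sets $u_1=0$. From then on, the unique maximizer is the rule (11) of the largest coordinate, and it sets this coordinate to $0$. After $N-1$ such steps we have $u=0$. This proves (i) and uniqueness.

In every nonzero vector of the sequence, the nonzero entries are $\theta^l\omega_l$ for consecutive indices $l$. Let $m$ be the largest of these powers $\theta^l$. Then $U\le8m/3$ and $\alpha(u)\ge7m/8$, so $\alpha(u)\ge U/4$. A step changes only the largest entry. A nonzero successor therefore has sum at least $m/4\ge3U/32\ge U/11$. This proves (ii). ■

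**Proof of Theorem 4:** Take $\mathcal A$ and the start vector $u$ from Lemma 8. Steps commute with positive scaling, so we may assume $U=1$. Let $v=(2/3,1/3)$ and $K=22$. To (6), add a continuous variable $t$ with objective coefficient $1$ and the constraints

$$t\le0,\qquad t\le G(1000x-1),\qquad t\le G(999-1000x),\tag{13}$$

$$0\le x\le1,\qquad y\ge-\mathbf 1,\qquad z\ge-\mathbf 1,\qquad t\ge-2G.\tag{14}$$

The relaxation is bounded, and there are $q_0=N+3$ continuous variables. Adding the two constraints of $\mathcal B$ gives

$$\mathbf 1^Tz\le2K\,\mathbf 1^Ty.\tag{15}$$

*The optimal value.* If $x=0$, then $z\le0$, and $y\le0$ by Lemma 8(iii). If $x=1$, then $y\le0$, and $\mathbf 1^Tz\le0$ by (15). In both cases $t\le-G$. The value $-G$ is attained with $y=0$ and $z=0$.

*The rounds with $u\ne0$.* We show by induction that, while $u\ne0$, we have

$$1/11\le U/V\le11,\tag{16}$$

and the round performs a step as described in Lemma 6. Initially $U=V=1$.

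Assume (16). We have $U/4\le\alpha\le2U$ and $\beta=V$, so (7) holds with $K=22$. Moreover,

$$\frac{x^-}{1-x^-}=\frac{\alpha}{22V}\ge\frac1{968},\qquad \frac{1-x^+}{x^+}=\frac{V}{22U}\ge\frac1{242}.$$

Thus $0.001<x^-<x^+<0.999$. Consider the optimal solutions of the relaxation of (6), extended by $t=0$. At these points, all superseded bounds and all constraints of (13) and (14) other than $t\le0$ hold strictly. By Observations 1 and 2, Lemma 6 describes the round.

The step is made in a system whose sum is at least that of the other. It divides this sum by at most $11$, unless it produces $u=0$. So (16) is preserved while $u\ne0$.

In each of these rounds, $x$ is fractional and the LP value is $(1-x)U+xV>0$. In the first round this value is $1$. If $\mathcal M$ does not halt, $u$ never becomes $0$, which proves (ii).

*The last rounds.* Suppose that $\mathcal M$ halts. Then $u$ can take only finitely many nonzero values. A step on $v$ requires $V\ge U$ and halves $V$. Hence every run reaches $u=0$.

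The system now contains $y\le0$. By (15), $\mathbf 1^Ty+\mathbf 1^Tz\le0$. Equality forces $y=0$ and makes both constraints of $\mathcal B$ tight, so $z=0$. Conversely, $y=0$ and $z=0$ are feasible for every $x\in[0,1]$. At such a point with $0<x<1$, every tight constraint involves only $(y,z)$ or only $(x,t)$. The cone of an optimal basis at such a point is therefore a product, and the run proceeds as on the planar program in $(x,t)$.

By symmetry, assume that it chooses the vertex $(x,t)=(0.001,0)$. The new facet is $t\le G(x-1)$. The next optimum has $x=1000/1001$, and its new facet is $t\le-G$. The optimal face in $(x,t)$ is then $[0,1]\times\{-G\}$, and the run stops. This proves (i). ■

In case (ii), less than a fraction $1/(G+1)$ of the integrality gap is ever closed. Observation 2 carries the construction to any number of integer variables, and in particular to the two-row facets of [1].

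**Corollary 2** *Fix $p\ge1$, $q\ge q_0$ and $\varepsilon>0$, and consider feasible programs (MIP) with these dimensions.*

*(i) No algorithm distinguishes the programs on which every run is finite from those on which every run is infinite and closes less than a fraction $\varepsilon$ of the integrality gap.*

*(ii) No computable function of the encoding length bounds the number of rounds of all finite runs.*

**Proof:** For (i), apply Theorem 4 with $G\ge1/\varepsilon$. Given a bound as in (ii), one could decide whether $\mathcal M$ halts by executing a run on the program of Theorem 4 until it stops or exceeds the bound. ■
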